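# Optimal Clock-free Features for Classifying Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Ding and Li classify locally stationary time series by the maximum deviation of their time-varying autoregressive coefficients. This feature does not change when a subject passes through the same states at a different pace. We ask how accurately any feature with that invariance can be measured from $n$ observations. For every pair of coefficient paths of Hölder smoothness $d\ge1$, we determine the exact order of the best accuracy of an invariant feature that separates them. If the paths have the same endpoints and the same signature, in the sense of Chen, the order is $(\log n/n)^{d/(2d+1)}$, which is that of the maximum deviation itself. Otherwise it is $n^{-d/(2d+1)}$, and for recordings that begin and end at rest it improves to $n^{-1/2}$ when $d\ge5/4$. The threshold $5/4$ is sharp. In particular, an invariant feature can have a faster rate than the maximum deviation only if it is a function of the starting point and the signature. The lower bounds assume nothing about the feature except invariance. The upper bounds hold for nonlinear and non-Gaussian series.

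**Key Words:** Autoregressive approximation; Locally stationary time series; Minimax rate; Path signature; Time series classification; Time warping.

## 1 Introduction

Two patients may pass through the same sequence of brain states during a seizure and spend very different amounts of time in each. A feature for classifying their electroencephalograms should ignore this difference. Qian, Ding and Li (2025) represent a locally stationary series by the coefficient functions $\phi=(\phi_1,\dots,\phi_b)$ of its autoregressive (AR) approximation (Ding and Zhou, 2023). They classify it by thresholding an aggregate of estimates of

$$D^*(j)=\sup_{t_1,t_2\in[0,1]}|\phi_j(t_1)-\phi_j(t_2)|. \tag{1}$$

Their theory puts all subjects of a class on one time axis. Nevertheless, (1) is unchanged when $\phi$ is replaced by $\phi\circ h$, for any continuous nondecreasing surjection $h$ of $[0,1]$. We call features with this property *clock-free*.

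Three lines of research bear on such features. The first is discriminant analysis of locally stationary series. It includes comparisons of time-varying spectra (Sakiyama and Taniguchi, 2004; Fryzlewicz and Ombao, 2009), shape features of the variance function (Chandler and Polonik, 2006), and a multivariate version of (1) (Ding, Qian and Wang, 2026). The second is curve registration, which estimates the clock (Wang and Gasser, 1997) or tests equality up to a shift (Collier, 2012). The third studies the *signature*, the sequence of iterated integrals of a path (Chen, 1958). The signature is clock-free, and it determines the path up to translation and up to excursions that retrace themselves (Hambly and Lyons, 2010).

Known error bounds for (1) have nonparametric order. Is that the price of being clock-free, or could another clock-free feature separate the same classes and be measured more accurately? We answer this question for every pair of classes.

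Theorem 1 gives lower bounds for all clock-free features at once. A feature that reacts to a retraced excursion cannot have a faster rate than estimation of the whole path in the supremum norm. If the ends of the path are unrestricted, every nonconstant feature is within a logarithmic factor of that rate or slower. If the path begins and ends at rest and $d<5/4$, only functions of the endpoints can be measured at the root-$n$ rate.

Theorem 2 shows that each bound is attained. In particular, for paths that begin and end at rest and $d\ge5/4$, a polygon through about $n^{1/3}$ local Yule–Walker estimates recovers the entire signature at the root-$n$ rate. This gives a classifier that needs one training series per class and no alignment.

Our notation is as follows. The order $b\ge1$ and the real number $d\ge1$ are fixed, and $m=\lceil d\rceil-1$. For $f:[0,1]\to\mathbb R^b$, let $[f]_d$ be the largest of $\|f^{(k)}\|_\infty$, $1\le k\le m$, and the $(d-m)$-Hölder constant of $f^{(m)}$. It bounds the Lipschitz constant of $f$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm of a random vector, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$. The constant $C$ may change from line to line.

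Section 2 defines the features and the classifier, Section 3 states the results, and Section 4 gives examples. All proofs are in the supplementary appendix.

## 2 Clock-free Features and Classification

### 2.1 Features of the AR path

Let $\gamma(t)=(\gamma(t,0),\dots,\gamma(t,b))$ collect the local autocovariances of a series, and let $\Gamma(t)=(\gamma(t,|j-k|))_{j,k=1}^b$. The *AR path* of the series is the Yule–Walker solution

$$\phi(t)=\Phi(\gamma(t))=\Gamma(t)^{-1}(\gamma(t,1),\dots,\gamma(t,b))^\top .$$

The map $\Psi$ from partial autocorrelations to AR coefficients is a smooth diffeomorphism of $(-1,1)^b$ onto the stability region (Barndorff-Nielsen and Schou, 1973). For $R>1$, put $\Theta(R)=\Psi([-1+1/R,\,1-1/R]^b)$ and

$$\mathcal P(R)=\{f:[0,1]\to\Theta(R)\ :\ [f]_d\le R\},$$

$$\mathcal E(R)=\{f\in\mathcal P(R): f\text{ is constant on }[0,1/4]\text{ and on }[3/4,1]\}.$$

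A path that is constant on these two intervals is called an *episode*. It describes an event recorded together with a baseline before and after it. The two baselines are unknown and may differ.

The Fréchet distance is $\mathrm{Fr}(f,g)=\inf_h\|f-g\circ h\|_\infty$, where $h$ ranges over the increasing homeomorphisms of $[0,1]$. We write $f\sim g$ if it vanishes. For continuous $f$, we have $f\circ h\sim f$ for every continuous nondecreasing surjection $h$, so clocks may pause.

**Definition 1.** A *clock-free feature* on a class of paths is a real function $T$ on that class with $T(f)=T(g)$ whenever $f\sim g$.

Examples are (1), its maximum over any set of lags, the length of the path, and the Fréchet distance to a template. Further examples are the coordinates of the signature

$$\mathrm{Sig}(f)=\Big(1,\ \int_0^1 df(t),\ \iint_{t_1<t_2}df(t_1)\otimes df(t_2),\ \dots\Big).$$

They are clock-free because iterated integrals are invariant under a change of variable and continuous under uniform convergence with bounded length. We give sequences of tensors the Hilbert norm $\|x\|=(\sum_k|x_k|^2)^{1/2}$, and we set $\mathbf S(f)=(f(0),\mathrm{Sig}(f))$.

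### 2.2 Threshold-based classification and its resolution

Let $P_f$ be the law of the Gaussian series

$$z_i=f(i/n)^\top x_i+\xi_i,\qquad x_i=(z_{i-1},\dots,z_{i-b})^\top,\qquad 1\le i\le n, \tag{2}$$

where the $\xi_i$ are independent $N(0,1)$ and $z_i=0$ for $i\le0$. We assess a feature by the gap that a threshold classifier needs.

**Definition 2.** The *resolution* $\omega_n(T;\mathcal C)$ of $T$ on a class $\mathcal C$ is the infimum of all $\epsilon>0$ with the following property. For each $\vartheta\in\mathbb R$ there is a rule $\varphi(z_1,\dots,z_n)\in\{0,1\}$ such that, for all $f\in\mathcal C$,

$$P_f(\varphi=1)\le0.1\ \text{ if }T(f)\le\vartheta,\qquad P_f(\varphi=0)\le0.1\ \text{ if }T(f)\ge\vartheta+\epsilon .$$

The rule is given the threshold, so lower bounds on $\omega_n$ are not caused by a shortage of training data. If an estimator satisfies $\sup_{f\in\mathcal C}P_f(|\widehat T-T(f)|\ge\epsilon/2)\le0.1$, then $\omega_n\le\epsilon$. Lower bounds on $\omega_n$ are therefore also minimax lower bounds for estimation.

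We now construct the estimators. Put $V_i=(z_iz_{i-\ell})_{\ell=0}^b$, and set $\Phi=0$ where the matrix is singular. A *polynomial fit* on an interval is the least squares polynomial of degree $m$ for the points $(i/n,V_i)$ with $i/n$ in that interval.

*The whole path.* Divide $[0,1]$ into $\lceil(n/\log n)^{1/(2d+1)}\rceil$ equal cells. On each cell, let $\widetilde\phi$ be $\Phi$ applied to the polynomial fit.

*The endpoints.* For an episode, let $\widehat\phi(0)$ and $\widehat\phi(1)$ be $\Phi$ applied to the averages of $V_i$ over the first and last quarters of the series. For a general path, apply $\Phi$ to the polynomial fits on the two end intervals of length $n^{-1/(2d+1)}$, evaluated at $0$ and $1$.

*The signature.* Let $d_0=\min(d,5/4)$, and let $K$ be the least power of two with $K\ge n^{2/(4d_0+1)}$. For $1\le k\le K$ define

$$I_k=\{i:(k-1)/K<i/n\le k/K\},\qquad t_k=\frac{k-1/2}{K},\qquad \widehat\phi(t_k)=\Phi\Big(|I_k|^{-1}\sum_{i\in I_k}V_i\Big).$$

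Extend $\widehat\phi$ linearly between the nodes $0,t_1,\dots,t_K,1$, and estimate $\mathbf S(\phi)$ by $\mathbf S(\widehat\phi)$.

> **Algorithm 1** (Signature classifier).
>
> **Input:** One labeled series from each class, and one unlabeled series.
>
> **Step 1:** Construct the polygon $\widehat\phi$ of each series.
>
> **Step 2:** Compute the distances between the three values of $\mathbf S(\widehat\phi)$.
>
> **Step 3:** Give the unlabeled series the label of the nearer training series.

Step 2 uses the signature kernel, for which algorithms are available (Király and Oberhauser, 2019; Salvi et al., 2021). For episodes, the procedure is the same for all $d\ge5/4$.

### 2.3 Comparison with earlier work

For (1) at a fixed order with an orthonormal sieve, the bound in Theorem 2(a) of Qian, Ding and Li (2025) is at best of order $n^{-d/(2d+2)}$. The rates that we obtain for the path, its endpoints and its maximum deviation are the familiar nonparametric ones. See Moulines, Priouret and Roueff (2005) for pointwise estimation of AR paths, and Lepski (1993) for the maximum of a signal. The contribution here is to show that these rates bind whole classes of features, to identify the features that escape them, and to estimate those optimally.

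Some characterizations of invariant features are known under structural hypotheses. Diehl, Ebrahimi-Fard and Tapia (2020) describe the polynomial time-warping invariants of discrete series. Smooth, matrix-valued path functionals that are multiplicative under concatenation are parallel transports, and hence ignore retracing; see Ludewig and Stoffel (2020). Our features need not be polynomial, multiplicative, or even continuous.

Recent statistical work on signatures treats regression on a path (Horvath et al., 2026) and expected signatures of sampled processes (Huber, 2026). We know of no earlier minimax rate for the signature of a latent path. The value $5/4$ agrees with the threshold $2k+1/4$ of Bickel and Ritov (1988) for quadratic functionals of a $k$th derivative, if signed area is regarded as the case $k=1/2$.

Our proofs use the link between testing and moduli of continuity (Donoho and Liu, 1991) and standard second-moment calculations for mixtures (Ingster and Suslina, 2003). They also use the following result.

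**Hambly–Lyons theorem** (Theorem 1 in arXiv:math/0507536). *A continuous path $w:[t_-,t_+]\to\mathbb R^b$ of bounded variation has signature $(1,0,0,\dots)$ if and only if there is a continuous $H\ge0$ with $H(t_-)=H(t_+)=0$ and*

$$|w(t)-w(s)|\le H(s)+H(t)-2\min_{[s,t]}H\qquad\text{for all }s\le t. \tag{3}$$

## 3 Theoretical Analysis

### 3.1 Limits on all clock-free features

Define three rates, from slowest to fastest:

$$\rho_n=\Big(\frac{\log n}{n}\Big)^{d/(2d+1)},\qquad p_n=n^{-d/(2d+1)},\qquad s_n=\max\big\{n^{-1/2},\,n^{-(4d-2)/(4d+1)}\big\}.$$

The following table assigns a rate $r_n(f,g)$ to each pair of paths.

| Type | Relation between $f$ and $g$ | Episodes $\mathcal E$ | General paths $\mathcal P$ |
|---|---|---|---|
| I | $(f(0),f(1))\ne(g(0),g(1))$ | $n^{-1/2}$ | $p_n$ |
| II | same endpoints, different signatures | $s_n$ | $p_n$ |
| III | same endpoints, same signature | $\rho_n$ | $\rho_n$ |

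**Theorem 1.** *For every $R>1$ there are $R'\ge R$, $c>0$ and $n_0$, depending only on $(R,b,d)$, with the following property. Let $\mathcal C$ stand for $\mathcal E$ or $\mathcal P$, let $n\ge n_0$, and let $T$ be any clock-free feature on $\mathcal C(R')$. Then*

$$\omega_n(T;\mathcal C(R'))\ \ge\ c\,r_n(f,g)\,|T(f)-T(g)|\qquad\text{for all }f,g\in\mathcal C(R).$$

Appendix S2.2 contains the proof. Since $c$ and $n_0$ do not depend on $T$, the feature may change with $n$.

The proof joins $f$ to $g$ by $O(1/r_n)$ steps that the data cannot detect. For type III, each step inserts or removes one small loop. A random clock hides the time at which the loop occurs, and this produces the logarithm. For type II, each step inserts or removes many smaller loops. Here we use the fact that a random back-and-forth motion with mean zero can be re-timed so that its mean becomes any prescribed small loop.

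### 3.2 Guarantees for the proposed estimators

The upper bounds do not require model (2). We use the physical dependence measure of Wu (2005).

**Assumption 1.** Each $z_i$, $1\le i\le n$, is a mean-zero function of i.i.d. innovations $(\xi_l)_{l\le i}$, and $z_i=0$ for $i\le0$. Let $z_i^{(j)}$ be obtained by replacing $\xi_{i-j}$ with an independent copy. For some $\Lambda,\kappa>0$ and $\tau>2$:

1. $\|z_i\|_{10}\le\Lambda$ and $\|z_i-z_i^{(j)}\|_{10}\le\Lambda(1+j)^{-\tau}$ for all $i$ and all $j\ge0$;
2. $\|\gamma\|_\infty\le\Lambda$, $[\gamma]_d\le\Lambda$, and $\sum_{i=1}^n|\mathbb EV_i-\gamma(i/n)|\le\Lambda$;
3. $\lambda_{\min}(\Gamma(t))\ge\kappa$ for all $t$.

This covers the model of Qian, Ding and Li (2025) with $q=10$ and $\tau>2$. Appendix S1 shows that it also covers (2), uniformly over $\mathcal P(R)$.

**Theorem 2.** *The following hold uniformly over all series satisfying Assumption 1 with given constants.*

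*(a) $\|\widetilde\phi-\phi\|_\infty=O_{\mathbb P}(\rho_n)$.*

*(b) $|\widehat\phi(0)-\phi(0)|+|\widehat\phi(1)-\phi(1)|$ is $O_{\mathbb P}(n^{-1/2})$ for episodes and $O_{\mathbb P}(p_n)$ for general paths.*

*(c) $\|\mathrm{Sig}(\widehat\phi)-\mathrm{Sig}(\phi)\|$ is $O_{\mathbb P}(s_n)$ for episodes and $O_{\mathbb P}(p_n)$ for general paths.*

Appendix S2.3 contains the proof. Part (c) controls all levels of the signature together. It holds even for $d<5/4$, when the length of the polygon $\widehat\phi$ typically diverges.

Together, the two theorems answer our question.

**Corollary 1.** *Let $R$, $R'$ and $\mathcal C$ be as in Theorem 1, and write $\omega_n(T)=\omega_n(T;\mathcal C(R'))$.*

*(a) For all $f,g\in\mathcal C(R)$ with $f\not\sim g$,*

$$\inf_T\ \frac{\omega_n(T)}{|T(f)-T(g)|}\ \asymp\ r_n(f,g),$$

*where the infimum is over clock-free features with $T(f)\ne T(g)$. The upper constant may depend on the pair.*

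*(b) If a fixed clock-free feature has $\liminf_n\omega_n(T)/\rho_n=0$, then on $\mathcal C(R)$ it is a function of $\mathbf S$. If $\mathcal C=\mathcal P$ and $\liminf_n\omega_n(T)/p_n=0$, then it is constant on $\mathcal P(R)$.*

*(c) For every lag $j$, $\omega_n(D^*(j))\asymp\rho_n$. For $b\ge2$, the minimax rate for estimating the signature is $s_n$ on $\mathcal E(R')$ and $p_n$ on $\mathcal P(R')$.*

**Corollary 2.** *Suppose the three series in Algorithm 1 have lengths at least $n$, satisfy Assumption 1, and have AR paths that are episodes. Suppose each path from class $k$ is equivalent to a Lipschitz template $f_k$, which may depend on $n$. If $\|\mathbf S(f_1)-\mathbf S(f_2)\|/s_n\to\infty$, then the probability of a wrong label tends to zero. For general paths the same holds with $p_n$ in place of $s_n$.*

Both corollaries are proved in Appendix S2.4.

## 4 Examples and Scope

**Example 1** (One varying coefficient). Take AR(1) paths $f(t)=\delta\sin2\pi t$ and $g=2f$, with $0<\delta<1/2$. The signature of a scalar path is determined by its increment, so the pair has type III. The maximum deviations are $2\delta$ and $4\delta$. By Corollary 1, no clock-free feature that separates these classes has a faster rate than (1).

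**Example 2** (Two coefficients out of phase). Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,1]$. For small $\delta>0$, take the AR(2) episodes

$$f_\pm(t)=\delta\big(1-\cos2\pi\chi(t),\ \pm\sin2\pi\chi(t)\big).$$

They traverse the same circle in opposite directions, so all their maximum deviations agree. Their signed areas $\frac12\int(\phi_1\,d\phi_2-\phi_2\,d\phi_1)$ are $\mp\pi\delta^2$, so the pair has type II. A clock-free feature with root-$n$ resolution separates them if and only if $d\ge5/4$.

Our results concern a fixed AR order and worst-case accuracy over a Hölder ball. The lower bounds use clocks that pause. We do not treat a growing order, or classes in which the speed of the path is bounded away from zero.

---

# Supplementary Appendix

## S1 Additional discussion of the Gaussian model

We check Assumption 1 for (2), for large $n$, by a standard stability argument (compare Moulines, Priouret and Roueff, 2005). Let $\mathsf A(\theta)$ be the companion matrix of size $b+1$ with first row $(\theta^\top,0)$. Its spectral radius is bounded away from one on the compact set $\Theta(R)$. Cauchy's formula gives an integer $k$ with $\|\mathsf A(\theta)^k\|\le1/4$ on that set.

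Since $f$ is Lipschitz, a product of $k$ consecutive matrices $\mathsf A_i=\mathsf A(f(i/n))$ has norm at most $1/2$ for large $n$. Longer products decay geometrically, which gives condition 1.

Let $\Sigma_i$ be the covariance of $(z_i,\dots,z_{i-b})$, and let $\Sigma(t)$ be its stationary counterpart for the coefficient $f(t)$. The latter is a smooth, positive definite function of $f(t)$, and

$$\Sigma_i-\Sigma(i/n)=\mathsf A_i\{\Sigma_{i-1}-\Sigma((i-1)/n)\}\mathsf A_i^\top+O(1/n).$$

The difference is thus $O(1/n+\varrho^i)$ for some $\varrho<1$. Conditions 2 and 3 follow, and the AR path is $f$.

## S2 Proofs

### S2.1 Auxiliary lemmas

Put $U_i=V_i-\mathbb EV_i$. For an interval $I$ of indices, let $\mathbb E_I$ denote conditional expectation given $(\xi_l)_{l\in I}$.

**Lemma S1.** *Under Assumption 1 the following hold.*

*(a) For scalars $a_i$, $\|\sum a_iU_i\|_5\le C(\sum a_i^2)^{1/2}$. For linear maps $M_i$ into a Hilbert space, $\mathbb E\|\sum M_iU_i\|^2\le C\sum\|M_i\|^2$.*

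*(b) If $|a_i|\le1$, then $\|\sum_{i\in I}a_i(U_i-\mathbb E_IU_i)\|_5\le C$.*

*Proof.* By Hölder's inequality, resampling $\xi_{i-j}$ changes $V_i$ by at most $C(1+j)^{-\tau}$ in $L_5$. Write $U_i=\sum_{j\ge0}U_{ij}$, where

$$U_{ij}=\mathbb E(U_i\mid\xi_l,\ l\le i-j)-\mathbb E(U_i\mid\xi_l,\ l<i-j).$$

For fixed $j$ these are martingale differences, with $\|U_{ij}\|_5\le C(1+j)^{-\tau}$. Apply Burkholder's inequality, or orthogonality in the Hilbert case, and sum over $j$. This proves (a).

Revealing the innovations before $\min I$ one at a time gives $\|U_i-\mathbb E_IU_i\|_5\le C\sum_{j>i-\min I}(1+j)^{-\tau}$. These bounds are summable over $i$ because $\tau>2$. ∎

**Lemma S2.** *For each $R'$ there are $A$ and $n_0$ with the following property. Let $n\ge n_0$, let $f\in\mathcal C\subset\mathcal P(R')$, and let $F,F'$ be independent copies of a random element of $\mathcal C$ with finitely many values. If*

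$$\mathbb E\exp\{An\langle F-f,F'-f\rangle\}\le1.01, \tag{S1}$$

*then every real function $T$ on $\mathcal C$ satisfies $\mathbb P\{|T(F)-T(f)|\le\omega_n(T;\mathcal C)\}\ge5/9$.*

*Proof.* Take $A=1+\sup\mathbb E_f|x_i|^2$, with the supremum over $i$, large $n$ and $f\in\mathcal P(R')$. We first simulate (2), without knowing $f$, from the white noise observation

$$Y(t)=An\int_0^tf+\sqrt{An}\,W(t),\qquad 0\le t\le1 .$$

Divide $\{1,\dots,n\}$ into intervals $I$ with lengths of order $n^{2/5}$. Let $\bar f_I$ be the average of $f$ over $\bigcup_{i\in I}((i-1)/n,i/n]$, and let $\bar f$ be the resulting step function. The increment of $Y$ over this set has law $N(A|I|\bar f_I,A|I|\,\mathrm{Id})$. Using independent Brownian bridges, turn these increments into independent Brownian motions $X_I$ on $[0,A|I|]$ with drifts $\bar f_I$.

Generate $z_i$ recursively. For $i\in I$, read the next unused increment $\Delta X$ of $X_I$ of duration $|x_i|^2$, and put $z_i=x_i^\top\Delta X/|x_i|^2$. If $x_i=0$, use a fresh standard normal variable. If a Brownian motion runs out, return an arbitrary series.

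With Brownian motions of unlimited duration, the strong Markov property shows that the output has law $P_{\bar f}$. The actual output differs only if $\sum_{i\in I}|x_i|^2>A|I|$ for some $I$. By Lemma S1(a), this event has $P_f$-probability at most $C\sum_I|I|^{-5/2}=o(1)$. Moreover,

$$\mathrm{KL}(P_f,P_{\bar f})=\tfrac12\sum_i\mathbb E_f\{(f-\bar f)(i/n)^\top x_i\}^2\le Cn^{-1/5}.$$

Thus one Markov kernel maps the law of $Y$ to within $o(1)$ of $P_f$ in total variation, uniformly over $\mathcal P(R')$.

The left side of (S1) is one plus the chi-square divergence of the white noise mixture over $F$ from the white noise law for $f$. Hence $\mathrm{TV}(\mathbb EP_F,P_f)\le0.05+o(1)\le0.1$.

For $\epsilon>\omega_n$, take the rule in Definition 2 with $\vartheta=T(f)$. Then

$$0.9\,\mathbb P\{T(F)\ge T(f)+\epsilon\}\le\mathbb EP_F(\varphi=1)\le0.2 .$$

The threshold $T(f)-\epsilon$ gives the same bound for the lower tail. Let $\epsilon\downarrow\omega_n$. ∎

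We next need to control smoothness when paths are cut and rejoined. Write $uv$ for concatenation, and $u^{-1}$ for $u$ run backwards. A *loop* is a path with equal endpoints. Paths on other intervals are rescaled to $[0,1]$. Define the *size* of a continuous path by

$$\mathsf s(u)=\inf\{[v]_d:v\sim u\}.$$

By the Arzelà–Ascoli theorem, a finite infimum is attained, and $\mathsf s$ is lower semicontinuous under uniform convergence.

Composing a minimizer with the function $\chi$ of Example 2 gives an episode equivalent to $u$, with seminorm at most $C\mathsf s(u)$. To *run $u$ in a slot* of length $\lambda\le1$ means to rescale this episode to the slot. The seminorm then grows by a factor of at most $\lambda^{-d}$. Joining pieces that are constant near their ends at most doubles the largest seminorm. Slots proportional to $\mathsf s(u_i)^{1/d}$ therefore give the first inequality below, and rescaling gives the second:

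$$\mathsf s(u_1\cdots u_r)\le C\Big(\sum_i\mathsf s(u_i)^{1/d}\Big)^d,\qquad \mathsf s(f|_{[s,t]})\le(t-s)[f]_d. \tag{S2}$$

Sums of this kind govern smooth reparametrization of scalar functions (Laczkovich and Preiss, 1985). The next lemma uses the same idea.

**Lemma S3.** *Let $\mathcal U\subset(0,1)$ be open, with $f(s)=f(t)$ for each component $(s,t)$. Let $f^{\mathcal U}$ equal $f(s)$ on each such component, and $f$ elsewhere. Then $\mathsf s(f^{\mathcal U})\le C[f]_d$, where $C$ depends only on $d$.*

*Proof.* The path $f^{\mathcal U}$ is a uniform limit of paths in which finitely many components are frozen. By lower semicontinuity, we may assume that $\mathcal U$ has finitely many components. Their endpoints cut $[0,1]$ into intervals $J_1,\dots,J_r$. Of any two consecutive intervals, at least one is the closure of a component.

Let $J_i^+$ be the union of the $J_l$ with $|l-i|\le2m$. We claim that

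$$|f^{(k)}|\le[f]_d\,|J_i^+|^{d-k}\quad\text{on }J_i^+,\qquad1\le k\le m .$$

This is immediate if $J_i^+=[0,1]$. Otherwise $J_i^+$ contains at least $m$ components. By Rolle's theorem, for each unit vector $a$ and each $1\le k\le m$, the function $a^\top f^{(k)}$ has a zero in $J_i^+$. The claim follows for $k=m$ from the Hölder condition, and for smaller $k$ by integration.

Rescaling gives $\mathsf s(f|_{J_i})\le[f]_d|J_i^+|^d$. Since $\sum_i|J_i^+|\le4m+1$, the result follows from (S2) applied to the pieces that are not frozen. ∎

From now on we extend a clock-free $T$ to all paths equivalent to a member of its domain.

**Lemma S4.** *For each $L>1$ and each sufficiently large $R'$, there is $c_1>0$ such that the following holds for large $n$. Let $T$ be clock-free on $\mathcal E(R')$, with resolution $\omega_n$. Suppose all paths below take values in $\Theta(L)$, all concatenations are defined, and $\mathsf s(u),\mathsf s(v)\le L$.*

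*(a) If $\ell$ is a loop of size at most $Lc_1\rho_n$, then $|T(u\ell v)-T(uv)|\le\omega_n$.*

*(b) Let $M=\lceil c_1^{-1}n^{2/(4d+1)}\rceil$ and $r\le M$. If the paths $a_1,\dots,a_r$ and the loops $\ell_1,\dots,\ell_r$ have sizes at most $LM^{-d}$, then*

$$|T(u\,\ell_1a_1\cdots\ell_ra_r\,v)-T(u\,a_1\cdots a_r\,v)|\le2\omega_n .$$

*Proof.* Every episode constructed below runs $u$ in $[1/4,3/8]$ and $v$ in $[5/8,3/4]$. For large $n$, it has seminorm at most $CL$ and values in $\Theta(2L)$, with $C$ independent of $c_1$. We may thus fix $R'$ first, then $A$ from Lemma S2, and finally $c_1$.

(a) Let $f$ rest on $[3/8,5/8]$. Put $\epsilon=c_1\rho_n$ and $\lambda=\epsilon^{1/d}$. The resting interval contains $N=\lfloor1/(4\lambda)\rfloor$ disjoint slots of length $\lambda$. Let $F$ run $\ell$ in a uniformly chosen slot, and agree with $f$ elsewhere. Then $f\sim uv$, $F\sim u\ell v$, and $|F-f|\le L\epsilon$. The left side of (S1) is at most

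$$1+N^{-1}\exp(AL^2n\epsilon^2\lambda)=1+N^{-1}n^{AL^2c_1^{2+1/d}}.$$

Since $N\asymp(n/\log n)^{1/(2d+1)}$, this tends to one for small $c_1$. Lemma S2 gives (a).

(b) Divide $[3/8,5/8]$ into $2M$ equal slots. Let $f_0$ run $a_i$ in slot $2i$ and rest in the other slots. Let $f_1$ additionally run $\ell_i$ in slot $2i-1$. We must compare $T(f_0)$ and $T(f_1)$.

Rescale slot $2i-1$ to $[0,1]$, and write $f_1-f_0=(y_{i1},\dots,y_{ib})$ there. These functions vanish outside $(1/4,3/4)$ and have seminorm at most $\epsilon=CLM^{-d}$. Fix a smooth real function $\zeta$ that vanishes near $0$ and $1$ and has $\zeta'=2$ on $[1/4,3/4]$.

Draw independent uniform signs $\theta_i$ and independent uniform indices $j_i\in\{1,\dots,b\}$. With $\mathbf e_j$ the coordinate vectors, define on slot $2i-1$, for $i\le r$,

$$F_0=f_0+b\,\epsilon\theta_i\zeta\,\mathbf e_{j_i},\qquad F_1=f_0+b\,(\epsilon\theta_i\zeta+y_{ij_i})\,\mathbf e_{j_i}.$$

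Elsewhere let $F_0=F_1=f_0$. Then $\mathbb EF_0=f_0$ and $\mathbb EF_1=f_1$.

The scalar functions $\epsilon\theta_i\zeta$ and $\epsilon\theta_i\zeta+y_{ij_i}$ agree outside $(1/4,3/4)$. Both are strictly monotone inside, because $|y_{ij_i}'|\le\epsilon$. Since $f_0$ is constant on the slot, it follows that $F_0\sim F_1$ for every outcome.

For $k=0,1$, the inner product $\langle F_k-f_k,F_k'-f_k\rangle$ is a sum of $r$ independent centered terms, each bounded by $CL^2M^{-2d-1}$. By Hoeffding's lemma, the left side of (S1) is at most

$$\exp(CA^2L^4n^2M^{-4d-1})\le\exp(CA^2L^4c_1^{4d+1})\le1.01$$

for small $c_1$. By Lemma S2, each of the two events $|T(F_k)-T(f_k)|\le\omega_n$ has probability at least $5/9$. Some outcome lies in both. Since $T(F_0)=T(F_1)$, this proves (b). ∎

### S2.2 Proof of Theorem 1

Below, $L$ is a sufficiently large constant depending only on $(R,b,d)$. We take $R'$ large compared with $L$, and then take $c_1$ and $M$ from Lemma S4.

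**Step 1: pairs of type III.** Every member of $\mathcal P(R)$ is equivalent to a member of $\mathcal E(R')$. Restricting $T$ to episodes cannot increase its resolution. Lemma S4 is therefore available for both classes.

Let $w$ run $f$, $g^{-1}$ and $g$ in three equal slots. By Chen's identity, the subpaths $fg^{-1}$ and $g^{-1}g$ have trivial signature. Deleting the first leaves $g$, and deleting the second leaves $f$. It thus suffices to show that, if $w|_{[t_-,t_+]}$ has trivial signature, then

$$|T(w)-T(w|_{[0,t_-]}\,w|_{[t_+,1]})|\le C\omega_n/\rho_n. \tag{S3}$$

Take $H$ from (3). Call $s$ an *ancestor* of $t$ if $H\ge H(s)$ between $s$ and $t$; here $s$ may lie on either side of $t$. Since $H(t_-)=0$, each $t$ has an ancestor at every height $y\in[0,H(t)]$. By (3), all its ancestors at height $y$ have the same value of $w$. Denote this value by $\pi_t(y)$.

Let $s$ be an ancestor of $t$. Every ancestor of $s$ is an ancestor of $t$, so $\pi_t=\pi_s$ on $[0,H(s)]$. We claim that the rest of $\pi_t$ is continuous and satisfies

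$$\mathsf s\big(\pi_t|_{[H(s),H(t)]}\big)\le C|t-s|\,[w]_d. \tag{S4}$$

By symmetry, assume $s<t$. The function $\underline H(x)=\min_{[x,t]}H$ is continuous and nondecreasing, and it maps $[s,t]$ onto $[H(s),H(t)]$. Let $\mathcal U=\{x\in[s,t]:H(x)>\underline H(x)\}$, an open subset of $(s,t)$. Points of $[s,t]\setminus\mathcal U$ are ancestors of $t$, and $\underline H$ is constant on each component of $\mathcal U$. Hence $w$ takes equal values at the ends of each component, and

$$\pi_t\circ\underline H=(w|_{[s,t]})^{\mathcal U}.$$

Continuity follows because $\underline H$ is a quotient map. Lemma S3, applied after rescaling, gives (S4). Taking $s=t_-$ shows that every $\pi_t$ has bounded size.

Divide $[t_-,t_+]$ into $N=\lceil1/(c_1\rho_n)\rceil$ equal parts, with endpoints $\tau_0,\dots,\tau_N$, and put

$$w_k=w|_{[0,t_-]}\ \pi_{\tau_k}\ w|_{[\tau_k,1]}.$$

The paths $w_0$ and $w_N$ are equivalent to the two paths in (S3).

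A minimizer $s$ of $H$ on $[\tau_k,\tau_{k+1}]$ is an ancestor of both endpoints. Write $\pi_{\tau_k}=\pi_se_0$ and $\pi_{\tau_{k+1}}=\pi_se_1$, and set

$$u=w|_{[0,t_-]}\,\pi_s,\qquad a=e_0\,w|_{[\tau_k,\tau_{k+1}]},\qquad v=w|_{[\tau_{k+1},1]}.$$

Then $w_k\sim uav$ and $w_{k+1}\sim ue_1v$. The path $u\,a\,e_1^{-1}e_1\,v$ arises from $w_k$ by inserting the loop $e_1^{-1}e_1$. It also arises from $w_{k+1}$ by inserting the loop $ae_1^{-1}$.

By (S2) and (S4), both loops have size at most $L/N$, and the paths before and after them have size at most $L$. Lemma S4(a) gives $|T(w_k)-T(w_{k+1})|\le2\omega_n$. Summing over $k$ proves (S3).

**Step 2: arbitrary pairs of episodes.** Define

$$Q(x,t)=\Psi\big((1-x)\Psi^{-1}(f(t))+x\Psi^{-1}(g(t))\big),\qquad 0\le x,t\le1.$$

This map takes values in $\Theta(R)$. Its seminorm in either variable is bounded, uniformly in the other. Each $Q(x,\cdot)$ belongs to $\mathcal E(R')$.

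Lemma S2 with a nonrandom $F$ gives $|T(Q(x,\cdot))-T(Q(x',\cdot))|\le\omega_n$ whenever $|x-x'|$ is at most a small multiple of $n^{-1/2}$. Therefore

$$|T(f)-T(g)|\le C\sqrt n\,\omega_n. \tag{S5}$$

**Step 3: episodes with the same endpoints.** Put $N=\lceil M^d\rceil\ge M$, and call $Q(j/N,\cdot)$ row $j$. Let $G_{j,k}$ follow row $j+1$ until $t=k/N$, cross to row $j$ along $Q(\cdot,k/N)$, and then follow row $j$ to its end. The crossings at $t=0$ and $t=1$ are constant paths. Hence $G_{j,0}$ is equivalent to row $j$, and $G_{j,N}$ is equivalent to row $j+1$.

For $r\le M$ and $k+r\le N$, write

$$G_{j,k}=u\,q_0\,a_1\cdots a_r\,v,\qquad G_{j,k+r}=u\,a_1'\cdots a_r'\,q_r\,v .$$

Here $q_i$ is the crossing at $t=(k+i)/N$, and $a_i$ and $a_i'$ are the arcs of rows $j$ and $j+1$ between consecutive crossings. Each has size at most $C/N\le CM^{-d}$. Consider the path

$$u\ \prod_{i=1}^r\big(q_{i-1}\,a_i\,a_i^{-1}\,q_{i-1}^{-1}\,a_i'\big)\ q_r\,v .$$

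It is $G_{j,k+r}$ with the loop $q_{i-1}a_ia_i^{-1}q_{i-1}^{-1}$ inserted before each $a_i'$. It is also $G_{j,k}$ with the loop $a_i^{-1}q_{i-1}^{-1}a_i'q_i$ inserted after each $a_i$. Lemma S4(b) applies to both descriptions. In the second, absorb $q_0a_1$ into $u$ and add a constant final arc. We obtain $|T(G_{j,k})-T(G_{j,k+r})|\le4\omega_n$.

Passing from one row to the next takes $\lceil N/M\rceil$ such steps. Thus

$$|T(f)-T(g)|\le4N\lceil N/M\rceil\,\omega_n\le CM^{2d-1}\omega_n\le Cn^{(4d-2)/(4d+1)}\omega_n .$$

Together with (S5), this gives the rate $s_n$.

**Step 4: arbitrary pairs of general paths.** Join $f(1)$ to $g(0)$ by the image under $\Psi$ of a segment. Let $w\in\mathcal P(L)$ run $f$, this path, and $g$ in three equal slots.

Put $\epsilon=c_2p_n$, and let $t<t'\le t+\epsilon$. Let $f_0$ run $w|_{[0,t]}$ in $[0,1/2]$ and then rest. Let $F$ additionally run $w|_{[t,t']}$ in $[1-\epsilon^{1/d},1]$. Both belong to $\mathcal P(R')$, and

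$$n\langle F-f_0,F-f_0\rangle\le L^2n\epsilon^{2+1/d}=L^2c_2^{2+1/d}.$$

For small $c_2$, Lemma S2 gives $|T(w|_{[0,t]})-T(w|_{[0,t']})|\le\omega_n$. Summing yields $|T(w)-T(f)|\le C\omega_n/p_n$. The mirror-image construction trims $w$ from its beginning and yields $|T(w)-T(g)|\le C\omega_n/p_n$.

The four steps cover all entries of the table. ∎

### S2.3 Proof of Theorem 2

The vectors $\gamma(t)$ and their averages lie in the compact convex set $\{|\gamma|\le\Lambda,\ \lambda_{\min}(\Gamma)\ge\kappa\}$. Replace $\Phi$ by a smooth, compactly supported function that agrees with it near this set. The bounds below show that all autocovariance estimates are uniformly consistent. The replacement therefore changes the estimators only with probability $o(1)$.

**Parts (a) and (b).** Consider a polynomial fit on an interval containing a set $I$ of $B$ indices. After rescaling, its Gram matrix converges to the invertible Hilbert matrix of order $m+1$. By Taylor's theorem and condition 2, its error on the interval is at most

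$$C\Big\{\Big(\frac Bn\Big)^d+\frac1B+\frac1B\max_{0\le l\le m}\Big|\sum_{i\in I}\Big(\frac{i-\min I}{B}\Big)^lU_i\Big|\Big\}. \tag{S6}$$

With $B\asymp n^{2d/(2d+1)}$, Lemma S1(a) bounds this by $Cp_n$ in $L_5$. For an episode, the Yule–Walker equations are linear in $\gamma$ and have the same solution throughout $[0,1/4]$. Hence $\Phi$ maps the average of $\gamma$ over that interval to $\phi(0)$, and Lemma S1(a) gives an $L_5$ error of order $n^{-1/2}$. The other end is identical. This proves (b), with bounds in $L_5$.

For (a), there are $K_1\le n^{1/3}$ cells, with $B\asymp n/K_1$ indices each. Split each cell into $r=\lceil n^{1/4}\rceil$ nearly equal intervals $I'$, and replace $U_i$ by $\mathbb E_{I'}U_i$ on each. By Lemma S1(b), the largest resulting change in the sums of (S6), over all cells, is

$$O_{\mathbb P}(rK_1^{1/5})=O_{\mathbb P}(n^{19/60})=o_{\mathbb P}(\sqrt B).$$

Each coordinate of a modified sum consists of $r$ independent centered terms $X_j$ with $\|X_j\|_5\le C\sqrt{B/r}$. For independent centered variables, the Fuk–Nagaev inequality (Nagaev, 1979) states that

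$$\mathbb P\Big(\Big|\sum X_j\Big|>x\Big)\le Cx^{-5}\sum\mathbb E|X_j|^5+2\exp\Big(-\frac{x^2}{C\sum\mathbb EX_j^2}\Big).$$

When $x$ is a large multiple of $\sqrt{B\log n}$, the right side is $O(r^{-3/2})=O(n^{-3/8})$. A union bound over the cells shows that (S6) is uniformly $O_{\mathbb P}(K_1^{-d}+\sqrt{K_1\log n/n})=O_{\mathbb P}(\rho_n)$.

**Part (c).** Put $\sigma=\sqrt{K/n}$. Since $n^{1/3}\le K\le2n^{2/5}$,

$$K^{-1}\le\sigma,\qquad s_n\asymp K^{1-2d_0}\asymp\sqrt K\sigma^2,\qquad K\sigma^3+K^2\sigma^4\le Cs_n. \tag{S7}$$

*Step 1: the vertices.* Let $\bar\gamma_k$ and $\bar\phi_k$ be the averages of $\gamma$ and $\phi$ over the cell $((k-1)/K,k/K]$. The average of $\mathbb EV_i$ over $I_k$ is $\bar\gamma_k+O(K/n)$. Taylor's theorem gives $\Phi(\bar\gamma_k)=\bar\phi_k+O(K^{-2})$. By Lemma S1(a),

$$\widehat\phi(t_k)=\bar\phi_k+\eta_k+\varsigma_k,\qquad \eta_k=D\Phi(\bar\gamma_k)\,|I_k|^{-1}\sum_{i\in I_k}U_i,$$

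with $\|\eta_k\|_5+\|\widehat\phi(t_k)-\bar\phi_k\|_5\le C\sigma$ and $\|\varsigma_k\|_2\le C\sigma^2$. The endpoint errors are also $O(\sigma)$ in $L_5$, because $p_n\le n^{-1/3}\le\sigma$.

Thus $\Delta=\widehat\phi-\phi$ satisfies $\|\Delta(t)\|_5\le C\sigma$ and $\|\Delta'(t)\|_5\le CK\sigma$. It follows that $\|\Delta\|_\infty=O_{\mathbb P}(K^{1/5}\sigma)=o_{\mathbb P}(1)$, and that

$$\mu_1:=\int|\Delta|(1+|\Delta'|)=O_{\mathbb P}(K\sigma^2)=o_{\mathbb P}(1),\qquad \mu_2:=\int|\Delta|^2(1+|\Delta'|)=O_{\mathbb P}(K\sigma^3).$$

*Step 2: expansion of the signature.* We work in the Banach algebra of tensor series with norm $\sum_k|x_k|$, which dominates the Hilbert norm. Write $[x,y]=xy-yx$ and $S_{s,t}=\mathrm{Sig}(\phi|_{[s,t]})$. The latter is bounded and Lipschitz in $(s,t)$.

The signature $\widehat S_t$ of $\widehat\phi|_{[0,t]}$ solves $\widehat S'=\widehat S(\phi'+\Delta')$. Put

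$$Z_t=\exp(\Delta(0))\,\widehat S_t\,\exp(-\Delta(t)).$$

On the event $\max(\|\Delta\|_\infty,\mu_1)\le1$, expansion of the exponentials gives

$$\exp(\Delta)\,x\,\exp(-\Delta)=x+[\Delta,x]+O(|\Delta|^2|x|),$$

$$\exp(\Delta)\{\exp(-\Delta)\}'=-\Delta'-\tfrac12[\Delta,\Delta']+O(|\Delta|^2|\Delta'|).$$

Hence $Z_0=1$ and $Z'=Z(\phi'+E)$, where

$$E=[\Delta,\phi'+\tfrac12\Delta']+O\big(|\Delta|^2(1+|\Delta'|)\big).$$

The integral of the norm of $E$ is $O(\mu_1)$, so $Z$ is bounded by Gronwall's inequality. Variation of constants gives $Z_t-S_{0,t}=\int_0^tZ_sE_sS_{s,t}\,ds=O(\mu_1)$. Substitute this estimate into the same identity at $t=1$. With $\mathcal A_tx=S_{0,t}\,x\,S_{t,1}$, we obtain

$$\mathrm{Sig}(\widehat\phi)-\mathrm{Sig}(\phi)=\int_0^1\mathcal A_t[\Delta,\phi'+\tfrac12\Delta']\,dt+O\big(\mu_1^2+\mu_2+|\Delta(0)|+|\Delta(1)|\big). \tag{S8}$$

By (S7) and part (b), the remainder has the required order. It remains to show that the integral is $O_{\mathbb P}(s_n)$.

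*Step 3: the random terms.* The first and last cells contribute $O_{\mathbb P}(\sigma^2)$. On the other cells, write $\Delta=\beta+\eta+\varsigma$. Here $\phi+\beta$, $\eta$ and $\varsigma$ are the linear interpolants of $\bar\phi_k$, $\eta_k$ and $\varsigma_k$ at the nodes $t_k$. Averaging and interpolation reproduce affine functions, so

$$|\beta|\le CK^{-d_0},\qquad|\beta'|\le CK^{1-d_0}.$$

By the Cauchy–Schwarz inequality, all terms containing $\varsigma$ or $\varsigma'$ contribute $O_{\mathbb P}(K\sigma^3)$.

The terms $[\eta,\phi']$, $[\eta,\beta']$ and $[\beta,\eta']$ contribute $\sum_kM_k\eta_k$, with nonrandom linear maps satisfying $\|M_k\|\le C/K$. By Lemma S1(a), this sum is $O_{\mathbb P}(n^{-1/2})$.

On $[t_k,t_{k+1}]$, antisymmetry gives $[\eta,\eta']=K[\eta_k,\eta_{k+1}]$. This term therefore contributes $\sum_kB_k(\eta_k,\eta_{k+1})$, with bounded nonrandom bilinear maps $B_k$. By Lemma S1(b), $\|\eta_k-\mathbb E_{I_k}\eta_k\|_2\le C\sigma^2$. Replacing every $\eta_k$ by $\mathbb E_{I_k}\eta_k$ thus changes the sum by $O_{\mathbb P}(K\sigma^3)$. The new vectors are independent and centered, so the new summands are orthogonal. Their sum is $O_{\mathbb P}(\sqrt K\sigma^2)$.

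*Step 4: the bias.* The term $[\beta,\beta']$ contributes $O(K^{1-2d_0})$. The last term is $\int G(t)\beta(t)\,dt$, where $G(t)x=\mathcal A_t[x,\phi'(t)]$ and we set $\beta=0$ on the two end cells. Put $\alpha=d_0-1\in[0,1/4]$. If $\alpha=0$, the term is $O(K^{-1})$, as required.

Otherwise $G$ is $\alpha$-Hölder. With $\delta_k=\bar\phi_{k+1}-\bar\phi_k$, the integral of $\beta$ over an interior cell $k$ equals $(\delta_k-\delta_{k-1})/(8K)$. Also, $K\delta_k$ is a weighted average of $\phi'$ over cells $k$ and $k+1$. By telescoping, every dyadic interval $J$ of length $2^{-j}\ge1/K$ satisfies

$$\Big|\int_J\beta\Big|\le CK^{-2}2^{-j\alpha}.$$

Let $G_j$ be the step function obtained by averaging $G$ over dyadic intervals of length $2^{-j}$, and let $G_{-1}=0$. Both $G_j-G_{j-1}$ and $G-G_j$ are $O(2^{-j\alpha})$. Therefore

$$\Big\|\int G\beta\Big\|\le C\sum_{j=0}^{\log_2K}2^{j(1-2\alpha)}K^{-2}+CK^{-\alpha}K^{-1-\alpha}\le CK^{-1-2\alpha}=CK^{1-2d_0}.$$

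By (S7), every contribution to the integral in (S8) is $O_{\mathbb P}(s_n)$. Since $s_n\le p_n$, both assertions of (c) follow. ∎

### S2.4 Proofs of Corollaries 1 and 2

The lower bound in Corollary 1(a) is Theorem 1. For the upper bound, Appendix S1 lets us apply Theorem 2 uniformly over $\mathcal C(R')$. For type I, take a coordinate of an endpoint at which $f$ and $g$ differ. For type II, take a coordinate of the signature at which they differ. For type III, take $T=\mathrm{Fr}(\cdot,f)$. This feature satisfies $T(f)=0<T(g)$ and $|T(\widetilde\phi)-T(\phi)|\le\|\widetilde\phi-\phi\|_\infty$. In each case the remark after Definition 2 converts the estimation bound into a bound on the resolution.

Part (b) follows by letting $n$ grow along a subsequence in Theorem 1.

The upper bounds in (c) follow from Theorem 2. For the maximum deviation, the lower bound comes from the type III pair formed by the zero path and a small bump in coordinate $j$, supported in $(1/4,3/4)$. For the signature, it comes from the type II pair of Example 2 with small $\delta$.

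In Corollary 2, each of the three estimates lies within $O_{\mathbb P}(s_n)$ of the value $\mathbf S(f_k)$ for its class, or within $O_{\mathbb P}(p_n)$ for general paths. With probability tending to one, all three errors are less than $\|\mathbf S(f_1)-\mathbf S(f_2)\|/4$. On that event the nearer training series has the correct label. ∎
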